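# LOWER BOUNDS FOR PIECEWISE-QUADRATIC MODELS OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many quadratic functions are needed for their maximum to approximate a smooth strongly convex function within $\delta$ on a convex body of $\mathbb R^n$, for fixed $n$ and $\delta\to0$. Cutting planes require order $\delta^{-n/2}$ pieces. When the Hessians are nonnegative multiples of the identity, as in the bundle method of Astorino, Frangioni, Gaudioso, and Gorgone, we determine the coefficient of $\delta^{-n/2}$ within a factor of two and show that it is positive on an open dense set of functions. When the Hessians are arbitrary matrices of rank at most $j$, we prove that the smallest exponent attainable on a nonempty open set of $C^4$ functions is exactly $n/2-\min\{j,k_n\}/4$, where $k_n=\lfloor(\sqrt{24n+73}-9)/2\rfloor\sim\sqrt{6n}$. Thus each unit of rank lowers this exponent by $1/4$ up to rank $k_n$, and denser matrices lower it no further. The bounds concern uniform accuracy of the model, not iteration counts.

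**Key words.** bundle methods, quadratic model, lower bounds, max-plus approximation, cubic forms

**AMS subject classifications.** 90C25, 41A25, 52A27, 65K05

## 1. Introduction.

We consider the approximation of a convex function $f$, on a compact convex set $X\subset\mathbb R^n$ with nonempty interior, by a *model*

$$\breve f(x)=\max\{\,q_i(x)\;:\;i=1,\dots,m\,\},$$

whose *pieces* $q_i$ are polynomials of degree at most two. We ask for the smallest $m$ that permits

$$f-\delta\;\le\;\breve f\;\le\; f\qquad\text{on }X. \tag{1.1}$$

The one-sided form is only a normalization: a model with $|\breve f-f|\le\delta/2$ satisfies (1.1) once it is lowered by $\delta/2$. Our lower bounds therefore cover models that overestimate $f$, and they do not depend on how the pieces are generated or aggregated.

Affine pieces give the *cutting plane model*. For smooth strongly convex $f$ the required number is then of order $\delta^{-n/2}$. This goes back to work on polytopes [2, 5], with exact constants due to Gruber [9]; see [16, 17] for recent lower bounds for functions. Quadratic pieces might be expected to do much better, since for $f\in C^3$ the second-order Taylor polynomials on a grid reach accuracy $\delta$ with $O(\delta^{-n/3})$ cells. However, a Taylor polynomial is used only in its own cell, whereas a piece of a maximum must stay below $f$ on all of $X$.

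Quadratic pieces were proposed for nondifferentiable optimization in [7, 12]. Astorino, Frangioni, Gaudioso, and Gorgone [1] built a convergent bundle method on pieces with Hessians $\epsilon_iI$, where $\epsilon_i$ is limited so that the piece does not exceed $f$ at selected points. Their experiments were most favorable when $f$ itself had this form, and they suggested that more general matrices could widen the range of the approach. Maxima of higher-order Taylor polynomials are analyzed in [8], with error bounds in terms of the radius of a trust region. The closest lower bound we know is that of Gaubert, McEneaney, and Qu [6], who adapt Gruber's method to show that the order $\delta^{-n/2}$ persists when all pieces share *one fixed Hessian*. That case reduces to the affine one by subtracting a quadratic from $f$. No such reduction is available when each piece has its own Hessian, as in [1] and in the max-plus method of [13].

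Here we treat that case, for functions with positive definite Hessian. For the scalar pieces of [1], we show that their curvature rule, imposed on all of $X$, determines the coefficient of $\delta^{-n/2}$ within a factor of two. The coefficient is positive on an open dense subset of every class $C^s$, $s\ge2$. On that subset, no choice of the $\epsilon_i$ saves more than a constant factor over cutting planes.

For general matrices the answer involves the integer

$$k_n=\max\Big\{k\ge0\;:\;\tbinom{k+2}{3}\le k(n-k)\Big\}=\Big\lfloor\frac{\sqrt{24n+73}-9}{2}\Big\rfloor . \tag{1.2}$$

A piece can follow $f$ to second order only along a subspace on which the third derivative of $f$ vanishes, and for a generic cubic form such a subspace has dimension at most $k_n$. Our main result is that, with Hessians of rank at most $j$, the smallest $\gamma$ such that $O(\delta^{-\gamma})$ pieces suffice for all functions in some nonempty $C^4$-open set is

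$$\gamma=\frac n2-\frac{\min\{j,k_n\}}4 .$$

The lower bound allows indefinite Hessians, while the matching construction uses convex pieces tangent to $f$. Asking for an open set excludes coincidences, such as $f$ being itself a finite maximum of quadratics. We also exhibit another open set on which arbitrary Hessians leave the exponent at $n/2$.

Section 2 reduces the lower bounds to a volume estimate and gives this last example. Section 3 deals with scalar Hessians, and section 4 proves the main result. Section 5 discusses what the bounds do and do not say about bundle methods.

## 2. The contact sets.

We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of matrices and multilinear forms. Balls $B(x,r)$ and cubes are closed. Let $C^s(X)$ be the Banach space of functions whose derivatives up to order $s$ exist in $\operatorname{int}X$ and extend continuously to $X$, with norm $\|f\|_s=\max_{i\le s}\max_X\|D^if\|$. Polynomials are dense in it. For integer $s\ge2$ we work in the open subset

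$$\mathcal F^s=\{\,f\in C^s(X)\;:\;\nabla^2f\succ0\text{ on }X\,\}.$$

The smallest $m$ in (1.1) is denoted by

- $N_{\rm sc}(f,\delta)$ if the Hessians have the form $\epsilon_iI$ with $\epsilon_i\ge0$;
- $N_j(f,\delta)$ if they are symmetric matrices of rank at most $j$;
- $N_j^+(f,\delta)$ if they are positive semidefinite and of rank at most $j$.

All these numbers lie between $N_n$ and $N_0$. Tangent planes on a grid of mesh proportional to $\sqrt\delta$ give $N_0(f,\delta)=O(\delta^{-n/2})$.

A *minorant* is a polynomial $q$ of degree at most two with $q\le f$ on $X$. It *touches* $f$ at the points where $q=f$, and its *contact set* is

$$S(q,\delta)=\{\,x\in X\;:\;f(x)-q(x)\le\delta\,\}.$$

Condition (1.1) says that the pieces are minorants whose contact sets cover $X$. The following estimate is uniform in $q$, because the variation of $\nabla^2(f-q)$ does not depend on $q$.

LEMMA 2.1. *Let $f\in C^2(X)$, $a>0$, and $0\le k<n$. Let $Q\subset X$ be a cube of diameter $d$ such that $\|\nabla^2f(x)-\nabla^2f(x')\|\le a/2$ for $x,x'\in Q$. Let $q$ be a minorant and $\varphi=f-q$. Assume that for some $x\in Q$ and some subspace $W$ of dimension $n-k$,*

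$$w^T\nabla^2\varphi(x)w\ge a\|w\|^2\qquad\forall\,w\in W. \tag{2.1}$$

*Then $\operatorname{vol}(S(q,\delta)\cap Q)\le d^k(16\delta/a)^{(n-k)/2}$.*

*Proof.* Inequality (2.1) holds throughout $Q$ with $a/2$ in place of $a$. If $z,z'\in S(q,\delta)\cap Q$ and $z-z'\in W$, it follows that

$$0\le\varphi\big((z+z')/2\big)\le\delta-a\|z-z'\|^2/16 .$$

Hence each section of $S(q,\delta)\cap Q$ parallel to $W$ has diameter at most $(16\delta/a)^{1/2}$. The projection of $Q$ on $W^\perp$ has diameter at most $d$. A set of diameter $D$ lies in a cube of side $D$, so Fubini's theorem gives the bound. □

A first application shows that there are smooth functions for which no choice of Hessians improves the order.

THEOREM 2.2. *Let $f\in\mathcal F^2$. Assume that for some ball $B(x_0,t)\subset\operatorname{int}X$,*

$$f(x_0+tu)+f(x_0-tu)-2f(x_0)<t^2\,u^T\nabla^2f(x_0)u\qquad\text{whenever }\|u\|=1. \tag{2.2}$$

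*Then $N_n(f,\delta)\ge c\,\delta^{-n/2}$ for some $c>0$ and all small $\delta$. The functions satisfying this assumption form an open subset of every $\mathcal F^s$, which is dense for $s=2$ and $s=3$.*

*Proof.* Put

$$\Delta_f(x,u)=t^2u^T\nabla^2f(x)u-f(x+tu)-f(x-tu)+2f(x).$$

By continuity there are $a>0$ and a cube $Q$ centered at $x_0$ such that $\Delta_f(x,u)\ge2at^2$ for all $x\in Q$ and unit $u$. Shrink $Q$ so that $\nabla^2f$ varies by at most $a/2$ on it. Let $q$ be a minorant and $\varphi=f-q$. Since $\Delta_q=0$, every $x\in S(q,\delta)\cap Q$ satisfies

$$t^2u^T\nabla^2\varphi(x)u=\Delta_f(x,u)+\varphi(x+tu)+\varphi(x-tu)-2\varphi(x)\ge2at^2-2\delta .$$

For $\delta\le at^2/2$, Lemma 2.1 applies with $k=0$. Covering $Q$ then takes at least $\operatorname{vol}(Q)\,(a/(16\delta))^{n/2}$ pieces.

Openness is clear from (2.2). For density, let $f$ be a polynomial, so that $\Delta_f(x_0,u)=O(t^4)$ uniformly in $u$. Let $\chi$ be smooth, supported in the open unit ball, and equal to $\|x\|^2/2$ near the origin. The function $g(x)=t^{7/2}\chi((x-x_0)/t)$ has $\|g\|_3=O(t^{1/2})$ and $\Delta_g(x_0,u)=t^{7/2}$. Thus $f+g$ satisfies (2.2) for small $t$. □

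For instance, $f(x)=\sqrt{1+\|x\|^2}$ satisfies (2.2) with $x_0=0$ whenever $0\in\operatorname{int}X$.

## 3. The scalar model.

Let $f\in\mathcal F^2$. For $x\in\operatorname{int}X$ and $z\in X\setminus\{x\}$, define

$$\epsilon(x,z)=\frac{2\big(f(z)-f(x)-\nabla f(x)^T(z-x)\big)}{\|z-x\|^2},\qquad \epsilon(x)=\inf_{z\in X\setminus\{x\}}\epsilon(x,z).$$

This is the curvature bound of [1, (2.1)–(2.2)] with every point of $X$ taken as an interpolating point. The highest minorant with scalar Hessian that is tangent at $x$ is

$$q_x(z)=f(x)+\nabla f(x)^T(z-x)+\epsilon(x)\|z-x\|^2/2 .$$

For a unit vector $u$, Taylor's formula gives

$$\epsilon(x,x+tu)=2\int_0^1(1-\theta)\,u^T\nabla^2f(x+\theta tu)\,u\;d\theta, \tag{3.1}$$

and the right-hand side is continuous up to $t=0$. The largest $t$ with $x+tu\in X$ depends continuously on $(x,u)$ for $x\in\operatorname{int}X$. Hence $\epsilon(\cdot)$ is positive and continuous on $\operatorname{int}X$, and the *residual Hessian*

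$$A(x)=\nabla^2f(x)-\epsilon(x)I$$

is bounded, continuous, and positive semidefinite there. Let $\Omega\subset\operatorname{int}X$ be the open set where $A\succ0$.

A piece may be useful in several distant places at once. We first show that, outside a null set, it can serve at most two.

LEMMA 3.1. *For almost every $x\in\Omega$, the minorant $q_x$ touches $f$ at no more than one point of $X\setminus\{x\}$.*

*Proof.* Differentiation gives

$$\nabla_x\epsilon(x,z)=-2\big(\nabla^2f(x)-\epsilon(x,z)I\big)\frac{z-x}{\|z-x\|^2}. \tag{3.2}$$

Given $x_0\in\Omega$, choose $B(x_0,2r)\subset\Omega$ so small that the minimum of $\lambda_{\min}(\nabla^2f)$ on this ball exceeds the maximum of $\epsilon(\cdot)$ on it. By (3.1), for $x\in B(x_0,r)$ the infimum defining $\epsilon(x)$ can be restricted to $z\notin B(x_0,2r)$. By (3.2), the corresponding functions $\epsilon(\cdot,z)$ are uniformly Lipschitz on $B(x_0,r)$. So $\epsilon(\cdot)$ is locally Lipschitz on $\Omega$, and it is differentiable almost everywhere by Rademacher's theorem.

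Let $x\in\Omega$ be a point of differentiability, and let $q_x$ touch $f$ at $z\ne x$. The nonnegative function $\epsilon(\cdot,z)-\epsilon(\cdot)$ vanishes at $x$, whence

$$\nabla\epsilon(x)=-2A(x)\frac{z-x}{\|z-x\|^2}.$$

Since $A(x)$ is invertible, this equation determines $z$. □

We shall use the classical asymptotics of coverings [9, 10]. If $R$ is a finite union of cubes and $M\succ0$, the least number of translates of $\{h:h^TMh\le2\delta\}$ that cover $R$ is

$$(c_n+o(1))\operatorname{vol}(R)\sqrt{\det M}\;\delta^{-n/2},\qquad c_n=\frac{\vartheta_n}{2^{n/2}\omega_n}. \tag{3.3}$$

Here $\omega_n$ is the volume of the unit ball and $\vartheta_n$ is the optimal density of a covering of $\mathbb R^n$ by equal balls. As in [6, 9], we apply (3.3) on small cubes. Set

$$J(f)=c_n\int_X\sqrt{\det A(x)}\;dx .$$

THEOREM 3.2. *For every $f\in\mathcal F^2$,*

$$\tfrac12J(f)\;\le\;\liminf_{\delta\to0}\delta^{n/2}N_{\rm sc}(f,\delta)\;\le\;\limsup_{\delta\to0}\delta^{n/2}N_{\rm sc}(f,\delta)\;\le\;J(f).$$

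*For every $s\ge2$, the set where $J(f)>0$ is open and dense in $\mathcal F^s$.*

*Proof. Upper bound.* Fix $\tau>0$. Choose finitely many nonoverlapping cubes $Q_l$, with centers $y_l$, that fill $X$ up to volume $\tau$. Take them so that the doubled cubes $2Q_l$ lie in $\operatorname{int}X$, and so that on $2Q_l$ both $\nabla^2f$ and $\epsilon(\cdot)$ are within $\tau$ of their values at $y_l$. For $x,z\in2Q_l$,

$$f(z)-q_x(z)\le\tfrac12(z-x)^T\big(A(y_l)+2\tau I\big)(z-x).$$

Cover $Q_l$ optimally as in (3.3) with $M=A(y_l)+2\tau I$. For small $\delta$ the centers $x$ of the ellipsoids lie in $2Q_l$, and we take the corresponding pieces $q_x$. The rest of $X$ is served by $(C\tau+o(1))\delta^{-n/2}$ tangent planes on a grid, where $C$ depends only on $n$ and $\|f\|_2$. The upper limit is therefore at most $c_n\int_X\sqrt{\det(A+4\tau I)}+C\tau$. Let $\tau\to0$.

*Lower bound.* In this part all minorants have Hessian $eI$ with $e\ge0$. We begin with a compactness observation. Suppose that $\delta_\nu\to0$, $x_\nu\in S(q_\nu,\delta_\nu)$, and $x_\nu\to x\in\operatorname{int}X$. The $q_\nu$ are uniformly bounded above on $X$. By convexity, $q_\nu(z)\ge2q_\nu(x_\nu)-q_\nu(2x_\nu-z)$, so they are also uniformly bounded below near $x$. A subsequence thus converges to a minorant $q$ that touches $f$ at $x$. It is tangent there, so its curvature satisfies $e\le\epsilon(x)$. If $q$ also touches $f$ at some $z\ne x$, then $e=\epsilon(x,z)\ge\epsilon(x)$, and hence $q=q_x$.

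We may assume $\Omega\ne\emptyset$. Let $K\subset\Omega$ be a finite union of cubes, and let $\tau\in(0,1)$ satisfy $A\succeq4\tau I$ on $K$. Choose pairwise disjoint cubes $Q_l\subset K$, with centers $y_l$ and total volume at least $(1-\tau)\operatorname{vol}K$, on which $\nabla^2f$ and $\epsilon(\cdot)$ are within $\tau$ of their values at $y_l$.

Let $T$ be the set of $x\in\bigcup_lQ_l$ such that $q_x$ touches $f$ in at least three of these cubes. It is compact because $q_x$ depends continuously on $x$, and it is null by Lemma 3.1. So there are finite unions of cubes $R_l\subset Q_l\setminus T$ with $\operatorname{vol}R_l\ge(1-\tau)\operatorname{vol}Q_l$. For all small $\delta$, every minorant $q$, of curvature $e$, has two properties:

(i) if $S(q,\delta)$ meets $Q_l$, then $e\le\epsilon(y_l)+2\tau$;

(ii) $S(q,\delta)$ meets at most two of the sets $R_l$.

Indeed, failure of (i) along a sequence $\delta_\nu\to0$ would give a limit touching at some $x\in Q_l$ with $e>\epsilon(x)$. Failure of (ii) would give a limit touching in three of the $R_l$. That limit would be $q_x$ for some $x\in R_l$, and $x$ would belong to $T$.

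By (i), if $S(q,\delta)$ meets $Q_l$, then $\varphi=f-q$ has Hessian at least $M_l=A(y_l)-3\tau I\succ0$ on $Q_l$. If $\bar x$ minimizes $\varphi$ on $Q_l$, we obtain $\varphi(z)\ge\frac12(z-\bar x)^TM_l(z-\bar x)$ for $z\in Q_l$. Thus $S(q,\delta)\cap Q_l$ lies in one translate of $\{h:h^TM_lh\le2\delta\}$. By (ii) and (3.3),

$$2\liminf_{\delta\to0}\delta^{n/2}N_{\rm sc}(f,\delta)\ge c_n(1-\tau)\sum_l\operatorname{vol}(Q_l)\sqrt{\det M_l}.$$

Let $\tau\to0$, and then let $K$ exhaust $\Omega$.

*Positivity.* We have $J(f)>0$ exactly when $\epsilon(x,z)<\lambda_{\min}(\nabla^2f(x))$ for some interior $x$ and some $z\ne x$. This is an open condition. Now let $f\in\mathcal F^s$ be a polynomial, let $x$ be an interior point, and let $u$ be a unit eigenvector for $\lambda_{\min}(\nabla^2f(x))$. Adding an arbitrarily small multiple of $z\mapsto(u^T(z-x))^3$ leaves $\nabla^2f(x)$ unchanged and ensures $D^3f(x)[u]^3\ne0$. Then

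$$\epsilon(x,x+tu)=\lambda_{\min}(\nabla^2f(x))+\tfrac t3D^3f(x)[u]^3+O(t^2),$$

and the condition holds for small $t$ of the appropriate sign. □

Both bounds are attained for $n=1$ and $X=[-1,1]$. For $f(z)=e^z$, formula (3.1) shows that the second touching point is always $-1$. Property (ii) then holds with one set in place of two, and the limit is $J(f)$. For $f(z)=z^2+z^4$ one finds $f(z)-q_x(z)=(z^2-x^2)^2$ and $J(f)=1$. Equally spaced values of $x^2$ give a model with $\lceil1/(2\sqrt\delta)\rceil$ pieces, so the limit is $J(f)/2$.

## 4. The matrix model.

Throughout this section we fix $0\le j\le n$ and put

$$k=\min\{j,k_n\}.$$

For an integer $l\ge1$, the inequality $\binom{l+2}3\le l(n-l)$ is equivalent to $l^2+9l+2\le6n$. It therefore holds precisely for $l\le k_n$, which proves the closed formula in (1.2). Since $l^2+9l+2\ge12l$ for integer $l$, we also have $k_n\le n/2$.

### 4.1. The role of third derivatives.

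We need two facts about subspaces on which a cubic form vanishes. The dimension count behind them is classical; see [4].

LEMMA 4.1. (a) *The real cubic forms on $\mathbb R^n$ that vanish identically on no subspace of dimension $k_n+1$ form an open dense set.*

(b) *If $1\le k\le k_n$, there are an open ball $\mathcal V$ in the space of real cubic forms and a map assigning to each $P\in\mathcal V$ a $k$-dimensional subspace $U(P)$ on which $P$ vanishes. The orthogonal projector on $U(P)$ is a Lipschitz function of $P$.*

*Proof.* (a) Let $l=k_n+1$, and let $D$ be the dimension of the space of cubic forms. The pairs $(U,P)$ with $\dim U=l$ and $P|_U=0$ form a vector bundle over the Grassmannian, of total dimension

$$l(n-l)+D-\tbinom{l+2}3<D .$$

Its image under $(U,P)\mapsto P$ has measure zero. The image is closed because the Grassmannian is compact.

(b) We use the theorem of Hochster and Laksov [11]: for $p$ generic complex forms of degree $d\ge2$ in $k$ variables, their products with the variables span a space of dimension $\min\{kp,\binom{k+d}{d+1}\}$. Take $d=2$ and $p=n-k$. Then the products span all cubic forms. This holds wherever a certain nonzero polynomial in the coefficients does not vanish, so it holds for some real quadratic forms $F_1,\dots,F_{n-k}$.

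On $\mathbb R^k\times\mathbb R^{n-k}$ define

$$P_0(u,w)=\sum_{i=1}^{n-k}w_iF_i(u).$$

For a cubic form $P$ and an $(n-k)\times k$ matrix $L$, let $\Phi(P,L)$ be the cubic form $u\mapsto P(u,Lu)$. The map $\Phi$ is smooth, and $L\mapsto\Phi(P_0,L)=\sum_i(Lu)_iF_i(u)$ is linear and surjective. The implicit function theorem gives a smooth map $L(P)$ near $P_0$ with $\Phi(P,L(P))=0$. Take for $U(P)$ the graph of $L(P)$ and for $\mathcal V$ a small ball centered at $P_0$. □

Let $\mathcal G$ be the set of $f\in\mathcal F^3$ such that, at some interior point $x_0$, the form $h\mapsto D^3f(x_0)[h]^3$ has the property in Lemma 4.1(a). Adding small cubic polynomials shows that $\mathcal G\cap\mathcal F^s$ is dense in $\mathcal F^s$ for every $s\ge3$, and it is clearly open. For these functions every contact set is thin in $n-k$ directions.

LEMMA 4.2. *For each $f_0\in\mathcal G$ there are a cube $Q_0\subset\operatorname{int}X$ and constants $C_0,\tau_0,\delta_0>0$ with the following property. If $\|f-f_0\|_3\le\tau_0$, $q$ is a minorant of $f$ with $\operatorname{rank}\nabla^2q\le j$, $\delta\le\delta_0$, and $Q\subset Q_0$ is a cube of side $r$, then*

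$$\operatorname{vol}(S(q,\delta)\cap Q)\le C_0\,r^k\delta^{(n-k)/2}. \tag{4.1}$$

*Proof.* Let $x_0$ be as in the definition of $\mathcal G$, and put $\varphi=f-q$. It suffices to prove (2.1) at all points of $S(q,\delta)$ in a fixed neighborhood of $x_0$, with $a$ depending only on $f_0$. We can then take $Q_0$ and $\tau_0$ so small that $\nabla^2f$ varies by at most $a/2$ on $Q_0$, and apply Lemma 2.1.

If $k=j$, take $W\subset\ker\nabla^2q$ and $a=\frac12\min_X\lambda_{\min}(\nabla^2f_0)$, with $\tau_0\le a$.

Otherwise $k=k_n$. By compactness of the Grassmannian and oddness of cubic forms, there is $c>0$ such that every subspace of dimension $k+1$ contains a unit vector $u$ with

$$\sigma:=D^3f_0(x_0)[u]^3\ge2c .$$

Choose $t,\tau_0>0$ such that $B(x_0,3t)\subset\operatorname{int}X$ and $\|D^3f(z)-D^3f_0(x_0)\|\le c$ on this ball whenever $\|f-f_0\|_3\le\tau_0$.

Let $x\in S(q,\delta)\cap B(x_0,t)$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\nabla^2\varphi(x)$. Pick $u$ as above in the span of the first $k+1$ eigenvectors. The function $p(\theta)=\varphi(x+\theta u)$ is nonnegative on $[-2t,t]$, with $p(0)\le\delta$ and $p''(0)\le\lambda_{k+1}$. Since $D^3q=0$, we also have $|p'''-\sigma|\le c$. By Taylor's formula,

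$$\begin{aligned}0\le2p(t)+p(-2t)&\le3p(0)+3t^2p''(0)+\tfrac16t^3\big(2(\sigma+c)-8(\sigma-c)\big)\\&\le3\delta+3t^2\lambda_{k+1}-ct^3/3 .\end{aligned}$$

For $\delta\le\delta_0=ct^3/90$ this gives $\lambda_{k+1}\ge a:=ct/10$. Take for $W$ the span of the last $n-k$ eigenvectors. □

With $Q=Q_0$, the lemma already shows that every $f$ in the open dense set $\mathcal G$ satisfies

$$N_j(f,\delta)\ge c\,\delta^{-(n-k)/2} \tag{4.2}$$

for some $c>0$ and all small $\delta$. However smooth such a function is, arbitrary Hessians lower its exponent by at most $k_n/2=O(\sqrt n)$.

### 4.2. The lower bound.

Estimate (4.2) allows a contact set to be long in the remaining $k$ directions. To obtain the exact exponent we must exclude this. We divide a region into small cells and lower $f$ by an independent random amount in each, so that no minorant can stay close to $f$ in many cells. The tool is a property of exponential shifts that comes from graph decomposition algorithms [14, 15]; we include its proof.

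LEMMA 4.3. *Let $\xi_1,\dots,\xi_p$ be independent exponential random variables of mean $\delta$, let $m_1,\dots,m_p$ be real numbers, and put $Y_\nu=\xi_\nu-m_\nu$. For each integer $l\ge1$, the probability that at least $l$ of the $Y_\nu$ are within $3\delta$ of their maximum is at most $(1-e^{-3})^{l-1}$.*

*Proof.* We may assume $l\le p$, and ties have probability zero. Condition on the set of indices of the $l-1$ largest values and on all the other values, the largest of which we call $y$. The $l-1$ selected variables are then independent, each conditioned to exceed $y$. By lack of memory, each is at most $y+3\delta$ with probability at most $1-e^{-3}$. The event in question requires this of all of them. □

We also need the inequality of Brudnyi and Ganzburg [3]. For a polynomial $q$ of degree at most two and a measurable set $E\subset X$ of positive volume, it states that

$$\max_X|q|\le\Big(\frac{4n\operatorname{vol}X}{\operatorname{vol}E}\Big)^2\sup_E|q|. \tag{4.3}$$

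THEOREM 4.4. *Let $s\ge4$ be an integer and $\gamma_s=(n-k)/2+k/s$. For every $f$ in a dense subset of $\mathcal F^s$ there is $c>0$ such that, for all small $\delta$,*

$$N_j(f,\delta)\ge c\,\delta^{-\gamma_s}\big(\log(1/\delta)\big)^{-(3n+1)}. \tag{4.4}$$

*Moreover, every $f$ in a residual subset of $\mathcal F^s$ satisfies*

$$\limsup_{\delta\to0}\frac{\log N_j(f,\delta)}{\log(1/\delta)}\ge\gamma_s. \tag{4.5}$$

*Proof.* Fix $f_0\in\mathcal G\cap\mathcal F^s$, with $Q_0,C_0,\tau_0,\delta_0$ from Lemma 4.2. Let $\tau\in(0,\tau_0]$ be any number so small that the closed $\tau$-ball about $f_0$ lies in $\mathcal F^s$. We construct a function in this ball that satisfies (4.4). Below, $i$ ranges over the integers $i\ge i_0$, where $i_0$ is sufficiently large, and constants do not depend on $i$.

*The cells.* Place pairwise disjoint cubes $K_i$ of side $c_0/i^2$ in $Q_0$, which is possible for small $c_0>0$. Put

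$$\delta_i=2^{-i},\qquad r_i=(i^3\delta_i)^{1/s}.$$

Pack $K_i$ with $p_i=\lfloor c_0/(2i^2r_i)\rfloor^n$ cubes of side $2r_i$, with centers $y_{i\nu}$; all cubes here are parallel to the coordinate axes. Let $Q_{i\nu}$ be the concentric cubes of side $r_i$, which we call *cores*. For large $i$,

$$p_i\le\delta_i^{-n},\qquad\sum_\nu\operatorname{vol}Q_{i\nu}\ge\Big(\frac{c_0}{4i^2}\Big)^n. \tag{4.6}$$

For a quadratic $q$, write $m_{i\nu}(q)=\min_{Q_{i\nu}}(f_0-q)$.

*The shifts.* Put

$$\Gamma_i=(4n\operatorname{vol}X)^2\,(\|f_0\|_0+\tau+1)\,\delta_i^{-2n}.$$

The quadratics form a space of dimension $\binom{n+2}2$. Hence those with $\|q\|_0\le\Gamma_i$ have a $\delta_i$-net $\mathcal N_i$, in the norm $\|\cdot\|_0$, of cardinality at most $(3\Gamma_i/\delta_i)^{\binom{n+2}2}\le e^{C_1i}$. Choose an integer $C_2$ such that $e^{C_1i}(1-e^{-3})^{C_2i-1}\le1/4$ for all $i\ge1$.

Draw independent exponential variables $\xi_{i\nu}$, $\nu=1,\dots,p_i$, of mean $\delta_i$, and consider two properties:

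(i) $\xi_{i\nu}\le ni\,\delta_i$ for all $\nu$;

(ii) for every $q'\in\mathcal N_i$, fewer than $C_2i$ of the numbers $\xi_{i\nu}-m_{i\nu}(q')$ are within $3\delta_i$ of their maximum.

Property (i) fails with probability at most $p_ie^{-ni}\le(2/e)^{ni}\le1/4$. Property (ii) fails with probability at most $1/4$, by Lemma 4.3 and a union bound. For each $i$, fix values for which both hold.

*The function.* Let $\psi$ be smooth, supported in $(-1,1)^n$, and equal to one on $[-\frac12,\frac12]^n$. Define

$$f=f_0-\sum_{i\ge i_0}g_i,\qquad g_i(x)=\sum_\nu\xi_{i\nu}\,\psi\Big(\frac{x-y_{i\nu}}{r_i}\Big).$$

All the bumps have disjoint supports. By (i), $\|g_i\|_s\le C_3\,i\,\delta_ir_i^{-s}=C_3/i^2$. So the series converges in $C^s(X)$, and $\|f-f_0\|_s\le\tau$ if $i_0$ is large. On the core $Q_{i\nu}$ we have $f=f_0-\xi_{i\nu}$.

*The count.* Let $q$ be a minorant of $f$ with $\operatorname{rank}\nabla^2q\le j$. We claim that

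$$\operatorname{vol}\Big(S(q,\delta_i)\cap\bigcup_\nu Q_{i\nu}\Big)\le C_0C_2\,i\,r_i^k\,\delta_i^{(n-k)/2}. \tag{4.7}$$

Since $r_i\ge\delta_i^{1/2}$, the right-hand side exceeds $\delta_i^n$ for large $i$. We may thus assume $\operatorname{vol}S(q,\delta_i)\ge\delta_i^n$. On $S(q,\delta_i)$ we have $|q|\le\|f_0\|_0+\tau+1$, so (4.3) gives $\|q\|_0\le\Gamma_i$. Pick $q'\in\mathcal N_i$ with $\|q-q'\|_0\le\delta_i$.

Because $q\le f$, we have $\xi_{i\nu}-m_{i\nu}(q)\le0$ for all $\nu$. If $S(q,\delta_i)$ meets $Q_{i\nu}$, then also $\xi_{i\nu}-m_{i\nu}(q)\ge-\delta_i$. Consequently all the numbers $\xi_{i\nu}-m_{i\nu}(q')$ are at most $\delta_i$, and those belonging to cores met by $S(q,\delta_i)$ are at least $-2\delta_i$. By (ii), fewer than $C_2i$ cores are met. Applying (4.1) to each of them proves (4.7).

The contact sets of a model must cover all the cores. From (4.6) and (4.7),

$$N_j(f,\delta_i)\ge c'\,i^{-2n-1-3k/s}\,\delta_i^{-\gamma_s}\ge c'\,i^{-(3n+1)}\,\delta_i^{-\gamma_s}.$$

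Since $N_j(f,\delta)\ge N_j(f,\delta_i)$ for $\delta_{i+1}<\delta\le\delta_i$, this proves (4.4).

*The residual set.* If $\|g-f\|_0\le\delta/2$, a model of accuracy $\delta$ for $g$, lowered by $\delta/2$, has accuracy $2\delta$ for $f$. Thus $N_j(g,\delta)\ge N_j(f,2\delta)$. For each integer $l\ge1$, consider the set of $g\in\mathcal F^s$ such that $N_j(g,\delta)\ge\delta^{-\gamma_s+1/l}$ for some $\delta<1/l$. It contains a neighborhood of every $f$ satisfying (4.4), so its interior is dense. On the intersection of these sets, (4.5) holds. □

### 4.3. A matching construction.

For $s=4$, the preceding proof corresponds to contact sets of length $\delta^{1/4}$ in $k$ directions and width $\delta^{1/2}$ in the others. We now build minorants with contact sets of this size. The subspaces $U(x)$ below need not be tangent to any family of surfaces. Lipschitz dependence on $x$ is enough, because a rotation by an angle $\delta^{1/4}$ displaces a set of length $\delta^{1/4}$ by only $\delta^{1/2}$.

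LEMMA 4.5. *Let $f\in\mathcal F^4$ and $k\ge1$. Assume that for each $x\in X$ the form $D^3f(x)[h]^3$ vanishes on a $k$-dimensional subspace $U(x)$, whose orthogonal projector $\Pi(x)$ is Lipschitz in $x$. Assume also that there are $\lambda,b,\beta>0$ with $b^2\le2\lambda\beta$ such that, for all $x\in X$ and $h\in\mathbb R^n$,*

$$\nabla^2f(x)\succeq\lambda I,\qquad\|D^3f(x)\|\le2b,\qquad D^4f(x)[h]^4\ge24\beta\|h\|^4. \tag{4.8}$$

*Then $N_k^+(f,\delta)=O(\delta^{-(n/2-k/4)})$.*

*Proof.* Fix $x\in X$. Let $G=\nabla^2f(x)$, and let the columns of $Z$ be a basis of $U(x)$. Define

$$H=GZ(Z^TGZ)^{-1}Z^TG,\qquad\tilde q_x(x+h)=f(x)+\nabla f(x)^Th+\tfrac12h^THh .$$

The matrix $H$ is the Nyström approximation of $G$ on $U(x)$; it is positive semidefinite of rank $k$. Writing $w=\operatorname{dist}(h,U(x))$, we have

$$h^T(G-H)h=\min_{u\in U(x)}(h-u)^TG(h-u)\in\big[\lambda w^2,\ \|f\|_2\,w^2\big].$$

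With $T=D^3f(x)$ and $u=\Pi(x)h$, the equality $T[u]^3=0$ gives

$$|T[h]^3|=\big|T[h-u,h,h]+T[u,h-u,h]+T[u,u,h-u]\big|\le6b\,w\|h\|^2 .$$

For $x+h\in X$, Taylor's formula with fourth-order remainder now yields

$$\tfrac12\lambda w^2-b\,w\|h\|^2+\beta\|h\|^4\;\le\;(f-\tilde q_x)(x+h)\;\le\;C\,(w^2+\|h\|^4), \tag{4.9}$$

where $C$ is independent of $x$ and $h$. The left-hand side is nonnegative because $b^2\le2\lambda\beta$. Hence $\tilde q_x$ is a minorant.

For small $r>0$, cover $X$ by $O(r^{-n})$ cubes of diameter $r$ that meet it. In each cube $Q$ pick $x_Q\in Q\cap X$. Partition $U(x_Q)^\perp$ into grid cells of diameter $r^2$. Their preimages under orthogonal projection cut $Q$ into $O(r^{-(n-k)})$ parts. In each part that meets $X$, select a point $x\in X$ and take the piece $\tilde q_x$.

If $x+h\in X$ lies in the same part as $x$, then $\|h\|\le r$ and

$$w\le\operatorname{dist}(h,U(x_Q))+\|\Pi(x)-\Pi(x_Q)\|\,\|h\|=O(r^2).$$

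By (4.9), the model has error $O(r^4)$. It has $O(r^{-(2n-k)})$ pieces, so taking $r$ proportional to $\delta^{1/4}$ completes the proof. □

THEOREM 4.6. *Let $0\le j\le n$ and $\gamma=n/2-\min\{j,k_n\}/4$.*

(a) *There is a nonempty open subset of $\mathcal F^4$ on which $N_j(f,\delta)\le N_j^+(f,\delta)=O(\delta^{-\gamma})$.*

(b) *The functions $f\in\mathcal F^4$ with $N_j(f,\delta)=O(\delta^{-\gamma'})$ for some $\gamma'<\gamma$ form a meager set. In particular, this set has empty interior.*

*Proof.* Part (b) follows from (4.5), since $\gamma_4=\gamma$, and from Baire's theorem. If $k=0$, cutting planes give (a). Let $k\ge1$, take $\mathcal V$ and its center $P_0$ from Lemma 4.1(b), and set

$$f_0(x)=\tfrac12\kappa\|x\|^2+P_0(x)+2\beta\|x\|^4 .$$

Then

$$\tfrac16D^3f_0(x)[h]^3=P_0(h)+8\beta\,(x^Th)\|h\|^2,\qquad D^4f_0(x)[h]^4=48\beta\|h\|^4 .$$

First choose $\beta>0$ so small that the cubic form $\frac16D^3f_0(x)$ lies in $\mathcal V$ for all $x\in X$. Next choose $b$ with $\|D^3f_0\|<2b$ on $X$; this does not involve $\kappa$. Finally put $\lambda=b^2/(2\beta)$ and choose $\kappa$ so large that $\nabla^2f_0\succ\lambda I$ on $X$.

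By compactness of $X$, every $f$ in a small $C^4$ neighborhood of $f_0$ satisfies (4.8) and has $\frac16D^3f(x)\in\mathcal V$ for all $x\in X$. Since $X$ is convex and $f\in C^4(X)$, the map $x\mapsto D^3f(x)$ is Lipschitz. Lemma 4.5 therefore applies with $U(x)=U(\frac16D^3f(x))$, and $N_j^+\le N_k^+$. □

For $n=2$ and $k=1$ one can take $P_0=x_2x_1^2$, and for $n=4$ and $k=2$ one can take $P_0=x_3x_1^2+x_4x_2^2$. Table 4.1 lists the exponents for unrestricted Hessians. Since $k_n\le n/2$, they are at least $3n/8$, and so they exceed the Taylor exponent $n/3$ in every dimension.

TABLE 4.1. *Smallest exponent attainable on a nonempty open subset of $\mathcal F^4$.*

| $n$ | 1 | 2 | 3 | 4 | 7 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|---|---|
| $k_n$ | 0 | 1 | 1 | 2 | 3 | 4 | 20 | 73 |
| affine or scalar pieces | 0.5 | 1 | 1.5 | 2 | 3.5 | 5 | 50 | 500 |
| arbitrary quadratic pieces | 0.5 | 0.75 | 1.25 | 1.5 | 2.75 | 4 | 45 | 481.75 |

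## 5. Concluding remarks.

We have determined how far second-order information can reduce the size of a uniformly accurate model, in a way that is stable under $C^4$ perturbations of a strongly convex function. Multiples of the identity generically save only a constant factor. For $n\ge2$, suitably oriented Hessians of rank one already improve the exponent on an open set, and the best such exponent is reached at rank $k_n\sim\sqrt{6n}$. Thus the suggestion of [1] that richer matrices can help is correct for model accuracy. The gain in the exponent is of order $\sqrt n$ out of $n/2$, and on the open set of Theorem 2.2 there is none.

Uniform accuracy has a direct meaning for master problems. For a continuous convex $g$ on $X$ and $\rho>0$, let

$$v_g(y)=\min_{x\in X}\{\,g(x)+\rho\|x-y\|^2/2\,\}.$$

Convex conjugation preserves uniform distances, so a convex model satisfies $\sup_{y\in\mathbb R^n}|v_{\breve f}(y)-v_f(y)|=\max_X|\breve f-f|$. Our bounds therefore apply to any bundle that must predict the proximal value for all stability centers. They do not bound the number of iterations of a single minimization, which needs an accurate model only near its iterates. They are also asymptotic in $\delta$, with constants that depend on $n$, $X$, and $f$.

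One question is left open. For $s>4$, Theorems 4.4 and 4.6 place the best exponent on open subsets of $\mathcal F^s$ between $(n-k)/2+k/s$ and $n/2-k/4$. We do not know its value when $k\ge1$.
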